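\documentclass[12pt,letterpaper]{amsproc}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\def\R{\mathbb{R}}
\def\1{\mathbf{1}}
\def\ve{\varepsilon}
\def\hve{\hat{\ve}}
\def\hW{\hat{W}}
\def\rhat{\hat r}
\def\tD{\tilde{\Delta}}
\def\FJ{\mathcal{F}_J}
\def\sj{\sum_{j=1}^n}
\def\sk{\sum_{k=1}^n}
\def\op{o_p(1)}

\numberwithin{equation}{section}

\begin{document}

\title[Weighted residual empirical processes]{An elementary proof of the
corrected limit theorem for a weighted residual test of heteroskedasticity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The null distribution of a residual-based test can be affected by the
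estimation of the regression function. Chown and M\"uller (2018) test for
heteroskedasticity with a weighted empirical process of local polynomial
residuals, and state that its supremum converges to that of a Brownian bridge.
This statement is known to be false. We give a short, self-contained proof of
the result that replaces it. The proof conditions on the covariates and splits
the sample into $n^{1/3}$ blocks. It uses no entropy bounds and no derivatives
of the smoother. Under the original assumptions it yields a uniform expansion
with a linear drift and an explicit Taylor remainder. The remainder is
negligible if the error density is H\"older with exponent above a threshold.
At or below the threshold the statistic can diverge.
\end{abstract}

\maketitle

\section{Introduction} \label{intro}
Regression diagnostics rely on residuals because the errors cannot be observed.
To calibrate a diagnostic test one has to know what this substitution does to
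the test statistic. We study the question in the {\em homoskedastic model}
\begin{equation} \label{model}
Y = r(X) + \ve,
\end{equation}
where $r$ is an unknown smooth function and the covariate vector $X$ has
distribution $G$ on $[0,1]^m$. The error $\ve$ is independent of $X$ and has
mean zero, variance $\sigma_0^2$, distribution function $F$ and density $f$.
From $n$ independent copies $(X_j,Y_j)$ of $(X,Y)$ we compute a local
polynomial smoother $\rhat$ and the residuals
\begin{equation*}
\hve_j = Y_j - \rhat(X_j) = \ve_j - \Delta_j,
\qquad \Delta_j = \rhat(X_j) - r(X_j).
\end{equation*}

Chown and M\"uller (2018) test \eqref{model} against heteroskedastic
alternatives. They choose a non-constant detection function
$\omega \in L_2(G)$ and use the statistic
\begin{equation} \label{Tn}
T_n = \sup_{t \in \R} |\hat S_n(t)|, \qquad
\hat S_n(t) = n^{-1/2} \sj \hW_j \1[\hve_j \le t].
\end{equation}
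The weights $\hW_j$ are the values $\omega(X_j)$, centred and scaled so that
$\sum_j \hW_j = 0$ and $\sum_j \hW_j^2 = n$. They estimate
$W_j = \{\omega(X_j) - E[\omega(X)]\}/\Var[\omega(X)]^{1/2}$. The main theorem
of that article (Theorem 1) asserts that $T_n$ converges in distribution to
$\sup_{t \in [0,1]}|B_0(t)|$, with $B_0$ a standard Brownian bridge.

{\em This assertion is false, so we prove a corrected theorem in its place.}
The problem lies in the second part of their Lemma 2, according to which
\begin{equation} \label{drift}
n^{-1/2} \sj W_j \{F(t + \Delta_j) - F(t)\}
\end{equation}
is negligible. The argument there applies asymptotic equicontinuity to
variables of the form $W_j\{F(t + a(X_j)) - E[F(t + a(X))]\}$. These have mean
$\Cov[W_1, F(t + a(X_1))]$, which need not be zero. In fact the linear part of
\eqref{drift} is $f(t)n^{-1/2}\sum_j W_j\ve_j + \op$. That the test is not
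asymptotically distribution free was acknowledged in a corrigendum (Chown and
M\"uller, 2019). We know the corrigendum only through Tan, Guo and Zhu (2022),
who derive corresponding drift terms for parametric models. We claim no
novelty for the failure of the theorem or for the form of the drift. Our
purpose is to simplify the proof.

The hard step is to show that the shifts $\Delta_j$, which depend on the whole
sample, do not affect the {\em centred} empirical process. The usual approach
is that of Akritas and Van Keilegom (2001). For several covariates it is
carried out by M\"uller, Schick and Wefelmeyer (2009), building on their 2007
article, and by Neumeyer and Van Keilegom (2010). It has three parts. One
first approximates $\rhat - r$ by a function in a H\"older ball of smoothness
greater than $m$, which requires uniform bounds on derivatives of the smoother.
One then bounds the bracketing entropy of the indicators
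$\1[\ve \le t + a(X)]$, with $a$ in this ball. Finally one applies a Donsker
theorem for function classes. Chown and M\"uller import these results from
M\"uller et al.\ (2007, 2009). An earlier report by M\"uller, Schick and
Wefelmeyer (2004) works with exponential inequalities for degenerate
U-statistics instead of entropy. It treats a kernel-smoothed distribution
function, one covariate and a Lipschitz error density.

We replace all three parts by a conditioning argument, which can be motivated
as follows. With bandwidth $c_n$, a fitted value is an average of about
$N = nc_n^m$ responses. Split the sample into $K$ blocks. The errors in one
block move a fitted value by about $(NK)^{-1/2}$, and this can be ignored if it
is $o(n^{-1/2})$. The contribution of each block then becomes a sum of
conditionally independent terms, of size $K^{-1/2}N^{-1/4}$. Even without any
cancellation between blocks, the total is only $K^{1/2}N^{-1/4}$. The choice
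$K = n^{1/3}$ therefore works when $N$ is of larger order than $n^{2/3}$, and
this is just the smoothness assumption of Chown and M\"uller. The blocks occur
only in the proof; the statistic is unchanged.

The ingredients have precedents. Sample splitting is a classical way to gain
conditional independence (Schick, 1986), and Chen, Syrgkanis and Austern (2022)
show that stable estimators can do without it. Conditioning on the complement
of a block is used for stable learning algorithms by Feldman and Vondr\'ak
(2019) and by Bousquet, Klochkov and Zhivotovskiy (2020). Dependent blocks are
combined by convexity in Hoeffding (1963) and Janson (2004). Our Lemmas
\ref{lemsmooth} and \ref{lemdrift} adapt standard calculations for local
polynomials; compare Section 4 of M\"uller et al.\ (2004).

Section \ref{fullmodel} states the corrected theorem, and Section
\ref{marmodel} carries it over to missing responses. The examples in Section
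\ref{examples} show that both changes we make to the original statement are
necessary. The proofs are in Section \ref{aux}, and Section \ref{conrem}
comments on their scope.

\section{Completely observed data} \label{fullmodel}
Let $\psi(u)$ be the vector of monomials in $u \in \R^m$ of degree at most $d$,
with first entry $1$, and let $w(u) = w_1(u_1)\cdots w_m(u_m)$ be a product
kernel. The smoother $\rhat(x)$ is the first entry of a vector $\beta$ that
minimises
\begin{equation*}
\sk \Big\{Y_k - \beta^\top \psi\Big(\frac{X_k - x}{c_n}\Big)\Big\}^2
 w\Big(\frac{X_k - x}{c_n}\Big).
\end{equation*}

\begin{assumption} \label{assump}
Model \eqref{model} holds, together with the following conditions.
\begin{itemize}
\item[(a)] $G$ has a density $g$ that is bounded and bounded away from zero on
$[0,1]^m$.
\item[(b)] $r$ has partial derivatives of order $d$ that are H\"older with
exponent $\gamma \in (0,1]$, and $s = d + \gamma > 3m/2$.
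\item[(c)] $f$ is bounded, and $E|\ve|^\zeta < \infty$ for some
$\zeta > 4s/(2s-m)$.
\item[(d)] $w_1,\dots,w_m$ are bounded probability densities with support
$[-1,1]$, and $c_n$ is of exact order $(n\log n)^{-1/(2s)}$.
\end{itemize}
\end{assumption}

These are the conditions of Chown and M\"uller (2018, Theorem 1), except that
they also require $f$ to be uniformly continuous and the kernels to have $m+2$
continuous derivatives.

Let $(B_0,\eta)$ be jointly Gaussian and centred, where $B_0$ is a standard
Brownian bridge, $\Var[\eta] = \sigma_0^2$ and
$\Cov[B_0(F(t)),\eta] = E[\ve\1[\ve \le t]]$. Define
\begin{equation*}
Z(t) = B_0(F(t)) + f(t)\eta, \qquad
D_n(t) = n^{-1/2}\sj \hW_j\{F(t+\Delta_j) - F(t) - f(t)\Delta_j\}.
\end{equation*}
Weak convergence of processes refers to the supremum norm.

\begin{theorem} \label{thm}
Let Assumption \ref{assump} hold, and let $\omega \in L_2(G)$ satisfy
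$\Var[\omega(X)] > 0$.
\begin{itemize}
\item[(i)] The process
\begin{equation*}
Z_n(t) = n^{-1/2}\sj W_j\big\{\1[\ve_j \le t] - F(t) + f(t)\ve_j\big\}
\end{equation*}
converges weakly to $Z$, and
$\sup_{t \in \R}|\hat S_n(t) - Z_n(t) - D_n(t)| = \op$.
\item[(ii)] If $f$ is H\"older with exponent $\xi > m/(2s-m)$, then
$\sup_{t \in \R}|D_n(t)| = \op$. Hence $\hat S_n$ converges weakly to $Z$, and
$T_n$ converges in distribution to $\sup_{t \in \R}|Z(t)|$.
\end{itemize}
\end{theorem}

\begin{remark}[{\sc strength of the result}]
Part (i) covers every case allowed in the original statement, including
unbounded detection functions and discontinuous covariate densities. The extra
condition in part (ii) is the one that M\"uller et al.\ (2009) use for the
unweighted process. It is met whenever $f$ is H\"older with exponent $1/2$,
and Example \ref{exrough} shows that the bound on $\xi$ is sharp. The limit
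depends on $F$, but not on $r$, $G$, $\omega$ or the kernel.
\end{remark}

\section{Responses missing at random} \label{marmodel}
Suppose that, given $(X,Y)$, the response is observed with probability
$\pi(X)$, where $E[\pi(X)] > 0$. Write $G_1$ for the distribution of $X$ given
that $Y$ is observed, and $T_{n,c}$ for the statistic \eqref{Tn} with smoother,
weights and sample size all taken from the complete cases.

We argue as in the transfer principle of Koul, M\"uller and Schick (2012). The
error is independent of the pair formed by $X$ and the response indicator.
Given all indicators, the complete cases are therefore an i.i.d.\ sample from
\eqref{model} with $G_1$ in place of $G$. Their number is almost surely
asymptotic to $nE[\pi(X)]$, so the bandwidth still has the required order.
Applying Theorem \ref{thm} conditionally gives the following result.

\begin{corollary}
If the assumptions of Theorem \ref{thm}(ii) hold with $G_1$ in place of $G$,
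then $T_{n,c}$ converges in distribution to $\sup_{t \in \R}|Z(t)|$.
\end{corollary}

\section{Counterexamples} \label{examples}
With smooth kernels and a positive detection function, both examples below
satisfy all assumptions of the original statement.

\begin{example}[{\sc the limit is not that of a Brownian bridge}]
\label{exnormal}
Let $\ve$ be standard normal. Then $E[\ve\1[\ve \le t]] = -f(t)$, so $\eta$ is
uncorrelated with $Z$ and hence independent of it. The process $Z$ is
continuous and vanishes at $\pm\infty$. If $\tau$ is the smallest maximiser of
$|Z|$, then
\begin{equation*}
E\big[\sup B_0^2\big] \ge E\big[\{Z(\tau) - f(\tau)\eta\}^2\big]
= E\big[\sup Z^2\big] + E\big[f^2(\tau)\big] > E\big[\sup Z^2\big].
\end{equation*}
The limit of $T_n$ thus differs in distribution from $\sup|B_0|$.

The limit can also be much larger than $\sup|B_0|$. Let $F$ be the equal
mixture of two centred normal distributions with variances $a^2$ and $2-a^2$.
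Then $\sigma_0 = 1$, and $Z(0)$ has standard deviation at least $f(0) - 1/2$,
which tends to infinity as $a \to 0$. For any fixed critical value $b$ we have
$\liminf_n P(T_n > b) \ge P(|Z(0)| > b)$, and this is arbitrarily close to one
for small $a$.
\end{example}

\begin{example}[{\sc uniform continuity of the density is not enough}]
\label{exrough}
Let $0 < \xi \le m/(2s-m)$ and $p = 1+\xi$. Put
$f(t) = 1 + p\,\mathrm{sign}(t)|t|^\xi$ on a small neighbourhood of zero, and
extend $f$ piecewise linearly to a continuous density with compact support and
mean zero. Then $f$ is H\"older with exponent $\xi$. Let $G$ be any non-uniform
distribution satisfying Assumption \ref{assump}(a), and take
$\omega = g^{-p/2}$. Then $T_n \to \infty$ in probability. The reason is that
$D_n(0)$ is a weighted sum of the $|\Delta_j|^p$, and these tend to be larger
where the covariates are sparse. The proof is at the end of Section \ref{aux}.
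\end{example}

\section{Technical details} \label{aux}
Lemmas \ref{lemsmooth} and \ref{lemtrue} collect basic facts about the smoother
and the true errors. The blocking argument is Lemma \ref{lemblock}, and Lemma
\ref{lemdrift} identifies the drift.

Throughout, $n$ is large and $C$ denotes positive constants that depend neither
on $n$ nor on the indices. Put $\theta = 1 - m/(2s)$, so that $N = nc_n^m$ is
of exact order $n^\theta(\log n)^{\theta-1}$. Assumption \ref{assump} says that
$2/3 < \theta < 1$ and $\zeta > 2/\theta$. We can therefore fix $\alpha$,
$\delta$ and $K$ with
\begin{equation} \label{alpha}
\max\{1/3,\,1/\zeta\} < \alpha < \theta/2, \qquad
\delta = n^{-\alpha}, \qquad K = \lceil n^{1/3} \rceil.
\end{equation}
A {\em block} is a residue class modulo $K$ in $\{1,\dots,n\}$.

We use Bernstein's inequality in the following form. If $S$ is a sum of
independent centred variables, each bounded by $M$ in absolute value, and
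$\Var[S] \le V$, then
\begin{equation} \label{bern}
P(|S| > x) \le 2\exp\{-x^2/(2V + Mx)\}, \qquad x > 0.
\end{equation}
In each application the exponent grows like a positive power of $n$. The bound
therefore remains summable after a union over polynomially many events.

Let $u_{jk} = (X_k - X_j)/c_n$, and write $j \sim k$ if $u_{jk} \in [-2,2]^m$.
With $e_1$ the first unit vector, set
\begin{equation*}
Q_j = \frac1N \sk (\psi\psi^\top w)(u_{jk}), \qquad
A_{jk} = \frac1N e_1^\top Q_j^{-1} (\psi w)(u_{jk}),
\end{equation*}
where $A_{jk} = 0$ if $Q_j$ is singular. If $Q_j$ is invertible, the normal
equations give $\rhat(X_j) = \sum_k A_{jk}Y_k$, that is,
\begin{equation} \label{linear}
\Delta_j = \sk A_{jk}\ve_k + b_j, \qquad b_j = \sk A_{jk}r(X_k) - r(X_j).
\end{equation}
Assumption \ref{assump} is in force in all four lemmas.

\begin{lemma} \label{lemsmooth}
For almost every covariate sequence and all large $n$, each $Q_j$ is invertible
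with $\|Q_j^{-1}\| \le C$, and, for all $j$, $k$ and all blocks $J$,
\begin{equation} \label{design}
|A_{jk}| \le \frac CN \1[j \sim k], \qquad
\#\{k \in J : j \sim k\} \le \frac{CN}{K}, \qquad
|b_j| \le \frac{C}{(n\log n)^{1/2}}.
\end{equation}
Conditionally on such a sequence, $\max_j|\Delta_j| \le \delta$ with
probability tending to one.
\end{lemma}

\begin{proof}
Condition on $X_j$. Since $c_n \le 1/2$, one of the $2^m$ orthants $O$ of
$[-1,1]^m$ satisfies $X_j + c_nO \subset [0,1]^m$. The conditional mean of
$Q_j$ therefore dominates $\frac12 (\inf g)\int_O \psi\psi^\top w$. This matrix
is positive definite, because $\int_O w > 0$ and a non-zero polynomial vanishes
only on a null set. Apply \eqref{bern} to the centred entries of $Q_j$, with
$M = V = C/N$ and $x$ a small constant. The count in \eqref{design} has
conditional mean and variance at most $CN/K$, and we apply \eqref{bern} to it
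with $M = 1$ and $x = N/K$. The Borel--Cantelli lemma now gives the bounds on
$Q_j^{-1}$ and on the counts, and the bound on $A_{jk}$ follows. In particular,
\begin{equation} \label{rows}
\sk |A_{jk}| \le C, \qquad \sk A_{jk}^2 \le \frac CN, \qquad
\sum_{k \in J} A_{jk}^2 \le \frac{C}{NK}.
\end{equation}
The smoother reproduces polynomials of degree $d$. Subtracting from $r$ its
Taylor polynomial at $X_j$ therefore gives
$|b_j| \le Cc_n^s \le C(n\log n)^{-1/2}$.

Since $nP(|\ve| > 1/\delta) \le Cn\delta^\zeta \to 0$, for the last assertion
we may replace $\ve_k$ in \eqref{linear} by $\ve_k\1[|\ve_k| \le 1/\delta]$.
These variables have mean $O(\delta^{\zeta-1}) = o(\delta)$, and also
$\max_j |b_j| = o(\delta)$. Now use \eqref{bern} with $x = \delta/2$, $V = C/N$
and $M = C/(N\delta)$. The resulting bound is $2\exp(-N\delta^2/C)$, and
$2\alpha < \theta$.
\end{proof}

Write $U_j(t) = \1[\ve_j \le t] - F(t)$. The next lemma is classical (see Koul,
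2002, Chapter 2, for weighted empirical processes). We include its short proof.

\begin{lemma} \label{lemtrue}
For constants $v_1,\dots,v_n$ we have
\begin{equation} \label{maximal}
E\Big[\sup_{t \in \R}\Big|\sj v_jU_j(t)\Big|\Big]
\le 4\Big(\sj v_j^2\Big)^{1/2}.
\end{equation}
Moreover, $Z_n$ converges weakly to $Z$.
\end{lemma}

\begin{proof}
Symmetrisation replaces $U_j(t)$ by $\1[\ve_j \le t]$ times an independent
random sign, at the cost of a factor 2. Given the errors, the supremum is then
a maximum of partial sums of independent centred variables, taken in increasing
order of the errors. Doob's $L_2$ inequality gives \eqref{maximal}.

If $h$ is an indicator function, then, given the covariates,
$n^{-1/2}\sum_j h(X_j)U_j$ is an ordinary empirical process times a factor of
at most one. By Donsker's theorem it is asymptotically equicontinuous for the
distance $|F(t) - F(u)|$. This property extends to simple functions $h$ by
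linearity, and to all $h \in L_2(G)$ by \eqref{maximal}. With the multivariate
central limit theorem it shows that $n^{-1/2}\sum_j W_j(U_j,\ve_j)$ converges
weakly to $(B_0 \circ F,\eta)$. Since $f$ is bounded, the claim follows.
\end{proof}

\begin{lemma} \label{lemblock}
Let $h \in L_2(G)$ and $v_j = n^{-1/2}h(X_j)$. Then
\begin{equation} \label{modulus}
\sup_{t \in \R}\Big|\sj v_j\{U_j(t + \Delta_j) - U_j(t)\}\Big| = \op.
\end{equation}
\end{lemma}

\begin{proof}
By linearity we may assume $h \ge 0$. It suffices to argue conditionally on
almost every covariate sequence. By Lemma \ref{lemsmooth}, the strong law of
large numbers and $n^{1/2}\delta \to \infty$, we may thus treat the covariates
as constants that satisfy \eqref{design} and
\begin{equation*}
\sj v_j^2 \le C, \qquad \sj v_j \le Cn^{1/2}, \qquad
\sum_{j:\,v_j > \delta} v_j^2 \to 0.
\end{equation*}
The event $\Omega_n = \{\max_j|\Delta_j| \le \delta\}$ has probability tending
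to one. Because $f$ is bounded,
\begin{equation} \label{mono}
U_j(t) \le U_j(u) + C(u - t), \qquad t \le u.
\end{equation}

{\em Step 1: truncation.} On $\Omega_n$, inequality \eqref{mono} places
$U_j(t+\Delta_j)$ between $U_j(t-\delta) - C\delta$ and
$U_j(t+\delta) + C\delta$. The indices with $v_j > \delta$ therefore contribute
at most
\begin{equation*}
2\sup_{t \in \R}\Big|\sum_{j:\,v_j > \delta} v_jU_j(t)\Big|
 + C\sum_{j:\,v_j > \delta} v_j^2
\end{equation*}
to \eqref{modulus}, which is $\op$ by \eqref{maximal}. We set these weights to
zero, so that $0 \le v_j \le \delta$ for all $j$.

Next let $L = \delta^{-1/2}$, so that
$P(|\ve| > L) \le C\delta^{\zeta/2} = o(n^{-1/2})$. Let $F_L$ be the
distribution function of $\ve$ given $|\ve| \le L$, whose density is bounded by
$C$, and put
\begin{equation*}
V_j(t) = \1[|\ve_j| \le L]\,\big\{\1[\ve_j \le t] - F_L(t)\big\}.
\end{equation*}
Then $\sup_t|U_j(t) - V_j(t)| \le \1[|\ve_j| > L] + P(|\ve| > L)$. The sum of
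these bounds with weights $v_j$ has mean $o(1)$, so we may replace $U_j$ by
$V_j$ in \eqref{modulus}. Note that $V_j$ also satisfies \eqref{mono} and
vanishes outside $[-L,L]$.

{\em Step 2: leaving out a block.} For a block $J$, let $\FJ$ be the
$\sigma$-field generated by $\ve_k$, $k \notin J$, and by
$\ve_k\1[|\ve_k| > L]$, $k \in J$. Given $\FJ$, the only unknown errors are
those with $k \in J$ and $|\ve_k| \le L$, and they are independent with
distribution function $F_L$.

Let $j \in J$ and $\rho = n^{-1/2}/\log n$. By \eqref{linear}--\eqref{rows},
inequality \eqref{bern} applies conditionally to $\Delta_j - E[\Delta_j|\FJ]$
with $V = C/(NK)$ and $M = CL/N$. This gives
\begin{equation*}
P\big(|\Delta_j - E[\Delta_j|\FJ]| > \rho\big)
\le 2\exp\big(-\min\{NK\rho^2,\ N\rho/L\}/C\big).
\end{equation*}
Up to logarithmic factors, the terms in the minimum are $n^{\theta - 2/3}$ and
$n^{\theta - 1/2 - \alpha/2} \ge n^{3\theta/4 - 1/2}$. Both exponents are
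positive since $\theta > 2/3$. Let $\tD_j$ be the point of $[-\delta,\delta]$
nearest to $E[\Delta_j|\FJ]$. It is $\FJ$-measurable, and on $\Omega_n$ it is
at least as close to $\Delta_j$ as $E[\Delta_j|\FJ]$ is. Hence, with
probability tending to one,
\begin{equation} \label{close}
\max_{1 \le j \le n}|\Delta_j - \tD_j| \le \rho.
\end{equation}

{\em Step 3: adding up the blocks.} Fix $t$ and $u$ with $|t - u| \le 2\rho$,
and write
\begin{equation*}
S(t,u) = \sj v_j\{V_j(u + \tD_j) - V_j(t)\} = \sum_J S_J,
\end{equation*}
where $S_J$ is the sum over $j \in J$. Given $\FJ$, the terms of $S_J$ are
independent. Each is either zero or $\pm v_j$ times the centred indicator that
$\ve_j$ lies in a known interval of length at most $3\delta$. It is therefore
bounded by $\delta$ and has variance at most $C\delta v_j^2$. Put
$\lambda = (K\delta)^{-1/2}$. Since $\alpha > 1/3$, this grows like a positive
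power of $n$, and $\lambda K\delta \le 1$. From $e^x \le 1 + x + x^2$ for
$|x| \le 1$ we obtain
\begin{equation*}
E\big[e^{\pm\lambda KS_J}\big]
\le \exp\Big(C\lambda^2K^2\delta\sum_{j \in J}v_j^2\Big)
= \exp\Big(CK\sum_{j \in J}v_j^2\Big).
\end{equation*}
H\"older's inequality for the $K$ blocks now gives
\begin{equation*}
E\big[e^{\pm\lambda S(t,u)}\big]
\le \prod_J E\big[e^{\pm\lambda KS_J}\big]^{1/K}
\le \exp\Big(C\sj v_j^2\Big) \le C.
\end{equation*}
Thus $P(|S(t,u)| > x) \le Ce^{-\lambda x}$ for every $x > 0$.

{\em Step 4: uniformity in $t$.} Suppose that $\Omega_n$ and \eqref{close}
hold. If $a \le t \le a + \rho$, then \eqref{mono} for $V_j$ shows that
\begin{equation*}
S(a+\rho,\,a-\rho) - Cn^{1/2}\rho
\le \sj v_j\{V_j(t+\Delta_j) - V_j(t)\}
\le S(a,\,a+2\rho) + Cn^{1/2}\rho.
\end{equation*}
The sum in the middle vanishes for $|t| > L+1$, and $[-L-1,L+1]$ is covered by
at most $n$ intervals $[a,a+\rho]$. Since $ne^{-\lambda x} \to 0$ and
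$n^{1/2}\rho \to 0$, a union bound completes the proof.
\end{proof}

\begin{lemma} \label{lemdrift}
Let $h \in L_2(G)$ and $v_j = n^{-1/2}h(X_j)$. Then
$\sum_j v_j(\Delta_j - \ve_j) = \op$.
\end{lemma}

\begin{proof}
We first show that, for every $h \in L_2(G)$ and every bounded function $\phi$
vanishing outside $[-1,1]^m$,
\begin{equation} \label{kernel}
\frac1N\sk h(X_k)\phi(u_{1k}) \to (hg)(X_1)\int\phi
\qquad \text{in mean square.}
\end{equation}
The term with $k = 1$ is at most $C|h(X_1)|/N$ in absolute value. Given
$X_1 = x$, the remaining sum has mean
$(1 - 1/n)\int(hg)(x + c_nu)\phi(u)\,du$, with $hg$ extended by zero. This
tends to $(hg)(x)\int\phi$ in $L_2(\R^m)$ by continuity of translations, and
hence in $L_2(G)$. The expected conditional variance is at most
$nN^{-2}E[h^2(X_2)\phi^2(u_{12})] \le C/N$. This proves \eqref{kernel}.

Let $v = (v_j)$ and $A = (A_{jk})$. By \eqref{linear},
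\begin{equation*}
\sj v_j(\Delta_j - \ve_j) = \sj v_jb_j + \sk (A^\top v - v)_k\,\ve_k.
\end{equation*}
The first sum on the right is $\op$ by \eqref{design}. Given the covariates,
the second is centred with variance $\sigma_0^2\|A^\top v - v\|^2$. It remains
to show that this Euclidean norm is $\op$.

Put $\Psi = \int\psi\psi^\top w$ and $w_* = e_1^\top\Psi^{-1}\psi w$. Then
$\int w_* = 1$, since $\int\psi w = \Psi e_1$. We compare $A$ with the matrix
$\bar A$ whose entries are $\bar A_{jk} = w_*(u_{jk})/\{Ng(X_j)\}$. By
exchangeability and \eqref{kernel}, applied to $h/g$,
\begin{equation*}
E\big[\|\bar A^\top v - v\|^2\big]
= E\Big[\Big\{\frac1N\sk \frac{h(X_k)}{g(X_k)}w_*(-u_{1k}) - h(X_1)\Big\}^2\Big]
\to 0.
\end{equation*}
The inverses of $Q_j$ and $g(X_j)\Psi$ are bounded, so
\begin{equation} \label{compare}
|A_{jk} - \bar A_{jk}| \le \frac{Cq_j}{N}\1[j \sim k], \qquad
q_j = \min\{1,\ \|Q_j - g(X_j)\Psi\|\}.
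\end{equation}
By \eqref{design}, each $j$ satisfies $j \sim k$ for at most $CN$ indices $k$,
and the relation is symmetric. The Cauchy--Schwarz inequality therefore gives
$\|(A - \bar A)^\top v\|^2 \le C\sum_j v_j^2q_j^2$. The last sum has mean
$E[h^2(X_1)q_1^2]$. This tends to zero by dominated convergence, because
$q_1 = \op$ by \eqref{kernel} with $h = 1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm}]
Since $\1[\hve_j \le t] = \1[\ve_j \le t + \Delta_j]$, we have the identity
\begin{equation} \label{identity}
\begin{split}
\1[\hve_j \le t] - F(t)
&= \{U_j(t) + f(t)\ve_j\} + \{F(t+\Delta_j) - F(t) - f(t)\Delta_j\} \\
&\quad + \{U_j(t+\Delta_j) - U_j(t)\} + f(t)\{\Delta_j - \ve_j\}.
\end{split}
\end{equation}
Multiply by $n^{-1/2}\hW_j$ and sum over $j$. The left-hand side becomes
$\hat S_n(t)$, and the second term on the right becomes $D_n(t)$. By the law of
large numbers $\hW_j = \{1 + \op\}W_j + \op$, where the two $\op$ terms do not
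depend on $j$. For the other three terms it is thus enough to consider the
weights $W_j$ and the weights $1$. With either choice the first term gives
$O_p(1)$ by \eqref{maximal} and the central limit theorem, and the last two
give $\op$ by Lemmas \ref{lemblock} and \ref{lemdrift}, all uniformly in $t$.
Hence $\hat S_n = Z_n + D_n + \op$ uniformly. Together with Lemma
\ref{lemtrue} this proves (i).

The condition in (ii) is equivalent to $(1+\xi)\theta > 1$, so we can choose
$\alpha$ in \eqref{alpha} such that $(1+\xi)\alpha > 1/2$. Since
$\sum_j|\hW_j| \le n$, Lemma \ref{lemsmooth} shows that
$\sup_t|D_n(t)| \le Cn^{1/2}\delta^{1+\xi}$ with probability tending to one.
This bound tends to zero.
\end{proof}

\begin{proof}[Proof of the claim in Example \ref{exrough}]
For small $|u|$ we have $F(u) - F(0) - f(0)u = |u|^p$. By Lemma
\ref{lemsmooth}, with probability tending to one,
\begin{equation*}
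D_n(0) = n^{1/2}N^{-p/2}M_n, \qquad
M_n = \frac1n\sj \hW_j\,|N^{1/2}\Delta_j|^p.
\end{equation*}
The factor $n^{1/2}N^{-p/2}$ tends to infinity, because $p\theta \le 1$ and
$N = o(n^\theta)$. By Theorem \ref{thm}(i) it suffices to show that $M_n$ has a
positive limit in probability.

Condition on the covariates. The errors are bounded, so, up to a uniform $o(1)$
term, $N^{1/2}\Delta_j$ is a sum of independent centred variables bounded by
$CN^{-1/2}$. Its variance is $\tau_j^2 = \sigma_0^2N\sum_k A_{jk}^2 \le C$, and
hence its fourth moment is bounded too. Since $\Delta_j$ and $\Delta_k$ are
independent unless $j \sim k$, the conditional variance of $M_n$ is at most
\begin{equation*}
Cn^{-2}\sum_{j \sim k}|\hW_j\hW_k| \le CN/n \to 0.
\end{equation*}

Let $\mu_j$ be the conditional mean of $|N^{1/2}\Delta_j|^p$, and let $\nu$ be
standard normal. Apply the Lindeberg theorem along subsequences of $n$ and
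indices $j = j_n$ for which $\tau_j$ converges. With the moment bound this
gives $\mu_j = \tau_j^pE|\nu|^p + o(1)$, uniformly in $j$. By \eqref{compare},
and by \eqref{kernel} with $h = 1$ and $\phi = w_*^2$, we have
$\tau_1^2 = \sigma_0^2\int w_*^2/g(X_1) + \op$. Exchangeability and the bound
on the $\tau_j$ then yield
\begin{equation*}
\frac1n\sj\{\mu_j - \kappa\,\omega(X_j)\}^2 = \op, \qquad
\kappa = \Big(\sigma_0^2\int w_*^2\Big)^{p/2}E|\nu|^p > 0.
\end{equation*}
By the Cauchy--Schwarz inequality,
$M_n = \kappa n^{-1}\sum_j\hW_j\omega(X_j) + \op$, and this converges in
probability to $\kappa\Var[\omega(X)]^{1/2} > 0$.
\end{proof}

\section{Concluding remarks} \label{conrem}
The blocking argument uses the smoother only through the representation
\eqref{linear} and the bounds \eqref{design}. It never treats $\rhat$ as a
function of $x$, which is why the kernel may be discontinuous. Nor does it
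require centred weights. Summing \eqref{identity} with weights $n^{-1/2}$ gives
\begin{equation*}
\sup_{t \in \R}\Big|n^{-1/2}\sj\big\{\1[\hve_j \le t] - \1[\ve_j \le t]
 - f(t)\ve_j\big\}\Big| = \op
\end{equation*}
under the assumptions of Theorem \ref{thm}(ii). This is Theorem 1 of M\"uller
et al.\ (2009), now without differentiability of the kernels.

The weights must be functions of the covariates alone. The statistic with an
estimated scale function as detection function (Chown and M\"uller, 2018,
Theorem 2) is therefore not covered. Finally, Example \ref{exnormal} shows that
critical values for $T_n$ have to take the error distribution into account. A
residual bootstrap is a natural way to obtain them, but we have not studied its
validity here.

\begin{thebibliography}{99}

\bibitem{AVK} Akritas, M.G. and Van Keilegom, I. (2001). Non-parametric
estimation of the residual distribution. {\em Scand. J. Statist.} {\bf 28},
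549--567.

\bibitem{BKZ} Bousquet, O., Klochkov, Y. and Zhivotovskiy, N. (2020). Sharper
bounds for uniformly stable algorithms. {\em Proceedings of the 33rd Conference
on Learning Theory}.

\bibitem{CSA} Chen, Q., Syrgkanis, V. and Austern, M. (2022). Debiased machine
learning without sample-splitting for stable estimators. arXiv:2206.01825.

\bibitem{CM18} Chown, J. and M\"uller, U.U. (2018). Detecting
heteroscedasticity in non-parametric regression using weighted empirical
processes. {\em J. R. Stat. Soc. Ser. B} {\bf 80}, 951--974. Results are
numbered as in arXiv:1610.09139.

\bibitem{CM19} Chown, J. and M\"uller, U.U. (2019). Corrigendum to the
preceding article. {\em J. R. Stat. Soc. Ser. B} {\bf 81}.

\bibitem{FV} Feldman, V. and Vondr\'ak, J. (2019). High probability
generalization bounds for uniformly stable algorithms with nearly optimal rate.
{\em Proceedings of the 32nd Conference on Learning Theory}.

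\bibitem{H} Hoeffding, W. (1963). Probability inequalities for sums of bounded
random variables. {\em J. Amer. Statist. Assoc.} {\bf 58}, 13--30.

\bibitem{J} Janson, S. (2004). Large deviations for sums of partly dependent
random variables. {\em Random Structures Algorithms} {\bf 24}, 234--248.

\bibitem{K} Koul, H.L. (2002). {\em Weighted Empirical Processes in Dynamic
Nonlinear Models}, 2nd ed. Springer, New York.

\bibitem{KMS} Koul, H.L., M\"uller, U.U. and Schick, A. (2012). The transfer
principle: a tool for complete case analysis. {\em Ann. Statist.} {\bf 40},
3031--3049.

\bibitem{MSW04} M\"uller, U.U., Schick, A. and Wefelmeyer, W. (2004).
Estimating the error distribution function in nonparametric regression.
Technical report, arXiv:1810.01645.

\bibitem{MSW07} M\"uller, U.U., Schick, A. and Wefelmeyer, W. (2007).
Estimating the error distribution function in semiparametric regression.
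{\em Statist. Decisions} {\bf 25}, 1--18.

\bibitem{MSW09} M\"uller, U.U., Schick, A. and Wefelmeyer, W. (2009).
Estimating the error distribution function in nonparametric regression with
multivariate covariates. {\em Statist. Probab. Lett.} {\bf 79}, 957--964.

\bibitem{NVK} Neumeyer, N. and Van Keilegom, I. (2010). Estimating the error
distribution in nonparametric multiple regression with applications to model
testing. {\em J. Multivariate Anal.} {\bf 101}, 1067--1078.

\bibitem{S} Schick, A. (1986). On asymptotically efficient estimation in
semiparametric models. {\em Ann. Statist.} {\bf 14}, 1139--1151.

\bibitem{TGZ} Tan, F., Guo, X. and Zhu, L. (2022). Weighted residual empirical
processes, martingale transformations and model checking for regressions.
arXiv:2201.12537.

\end{thebibliography}

\end{document}
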